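\documentclass[aps,onecolumn,notitlepage,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\e}{{\rm e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\mc}{\mathcal}
\newcommand{\nb}{\bar{n}}
\allowdisplaybreaks

\begin{document}

\title{The price of uncertainty in patch foraging decisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The marginal value theorem (MVT) gives the best intake rate of a forager that can see the current yield of its patch. An animal sees only randomly timed food encounters. We ask how much of the MVT rate it can recover, when patches are independent, have finite mean content and are never revisited. Let $\nb$ be the mean number of food chunks that the MVT forager eats per patch. If encounter rates never increase with time or consumption, and $\nb>4$, then an evidence accumulator with a slowly rising ceiling earns at least a fraction $1-2/\sqrt{\nb}$ of the MVT rate. It is tuned only to that rate and to $\nb$. The constant $2$ cannot be lowered below $1/\sqrt2$, even for a forager that knows the distribution of patches. We then consider linear depletion in the limit of many chunks, with bounded patch richness and some patches too poor to be worth harvesting. The least relative loss is asymptotic to an explicit multiple of $(\log\nb)/\nb$ for two patch types, and of $(\log\nb)^2/\nb$ for a bounded density of types that is positive and continuous at the MVT level. A collapsing confidence bound attains the latter without using the density. In both of these environments, thresholding the Bayesian estimate of the current yield loses a fixed fraction of intake however the threshold is chosen, and the optimal forager on average overharvests rich patches.
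\end{abstract}

\maketitle

\section{Introduction}

An animal feeding in a patch must decide when to abandon it and travel to another. This decision has long been central to behavioral ecology~\cite{stephens}, and it is now a standard task in neuroscience~\cite{hayden}. Its reference point is the marginal value theorem (MVT), which says to leave when the yield of the patch falls to the long term intake rate of the environment~\cite{charnov}. The theorem presumes that the yield is visible. When food comes in discrete chunks at random times, bad luck in a rich patch looks like ordinary luck in a poor one, and the MVT no longer describes the best strategy~\cite{oaten}. Optimal strategies have been characterized by dynamic programming and computed for particular prey distributions~\cite{green80,iwasa,mcnamara,green06}. Their shortfall from the MVT rate has been evaluated in examples~\cite{olssonbrown}.

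Kilpatrick, Davidson and El Hady~\cite{kde,kde21} recast patch leaving as evidence accumulation. They separated depletion-dominated decisions, which follow the MVT, from uncertainty-dominated decisions, which do not. For linearly depleting patches of unknown type, they simulated a forager that leaves when its posterior mean yield reaches a tuned threshold. This forager approached the MVT rate when chunks were plentiful. Otherwise it stayed too long in poor patches and too briefly in rich ones. They left open whether such a threshold is optimal among all strategies. Later work compares departure rules with an informed forager numerically~\cite{ke26}.

Three questions remain. How much intake must uncertainty cost? Which mechanisms pay no more than this? In which direction does optimal behavior depart from the MVT? We address them for independent patches that are never revisited, as follows:
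\begin{itemize}
\item We analyze one accumulator in all environments with diminishing returns, without any parametric model of depletion.
\item We bound the intake of all strategies by the evidence they need before abandoning a poor patch.
\item For linear depletion with many chunks per patch, we match upper and lower bounds to leading order, and use the match to study the exactly optimal strategy.
\end{itemize}
Write $R$ for the MVT rate and $\nb$ for the mean number of chunks per visit eaten by the MVT forager. The conclusions are these:
\begin{itemize}
\item If returns diminish, mean patch content is finite and $\nb>4$, an accumulator tuned to $R$ and $\nb$ loses at most a fraction $2/\sqrt{\nb}$ of the MVT rate. For large $\nb$ this is the best possible guarantee up to a constant factor (Theorems~\ref{thm:acc} and~\ref{thm:sharp}).
\item Under linear depletion with many chunks, the price is far smaller and can be found exactly to leading order. It is proportional to $(\log\nb)/\nb$ for one rich and one poor type. It is proportional to $(\log\nb)^2/\nb$ for a bounded density with bounded support that is positive and continuous at the MVT level (Theorems~\ref{thm:bin} and~\ref{thm:cont}).
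\item In the same limit, if richness is bounded and a fixed share of patches is poor, every threshold on the posterior mean yield loses a fixed fraction of intake (Theorem~\ref{thm:mean}). This answers the question of~\cite{kde} in the negative, by a margin that does not vanish.
\item In the environments of Theorems~\ref{thm:bin} and~\ref{thm:cont}, the optimal forager takes more from rich patches on average than the MVT prescribes, by a number of chunks that diverges (Theorem~\ref{thm:over}).
\end{itemize}

\section{Patch leaving model}

\subsection{Full model}

Each patch has a hidden type $\omega$, drawn independently from a fixed distribution. If $K(t)$ chunks have been found after a time $t$ in the patch, the next arrives at rate
\begin{align}
\lambda(t)=\Lambda_\omega(t,K(t)).
\end{align}
We assume \emph{diminishing returns}: the finite, measurable function $\Lambda_\omega(t,k)\ge0$ is nonincreasing in $t$ and in $k$. We take it to be right-continuous in $t$, and assume $0<\E K(\infty)<\infty$. This covers depletion by consumption, decay with time, sudden exhaustion, and any mixture of these across patches. For couplings we generate encounters from a unit planar Poisson process, whose point $(t,v)$ is an encounter if $0\le v\le\Lambda_\omega(t,K(t-))$.

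Travel to a fresh patch takes a time $\tau>0$. A strategy is a possibly randomized stopping time $T$ for the encounter record $\mc F_t$. It may be designed with full knowledge of the distribution of $\omega$. Its long term intake rate, and the best such rate, are
\begin{align}
\mc R(T)=\frac{\E K(T)}{\tau+\E T},\qquad R^*=\sup_T\mc R(T),
\end{align}
where $\mc R(T)=0$ if $\E T=\infty$.

\emph{The informed forager.} A forager that sees $\omega$ also knows $\lambda(t)$. It maximizes $\E[K(T)-zT]=\E\int_0^T(\lambda-z)\,dt$ by leaving as soon as $\lambda\le z$. Its best rate is therefore the unique $R>0$ satisfying
\begin{align}
\E\int_0^\infty(\lambda(t)-R)_+\,dt=R\tau, \label{mvt}
\end{align}
and is attained at $\sigma=\inf\{t:\lambda(t)\le R\}$. This is the MVT. The mean harvest per visit is
\begin{align}
\nb=\E K(\sigma)=R(\tau+\E\sigma). \label{nbar}
\end{align}
We call $1-R^*/R$ the \emph{price of uncertainty}.

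\emph{Loss per visit.} By Eq.~(\ref{mvt}), the loss of a strategy, in chunks, splits into a part for leaving too soon and a part for staying too long:
\begin{align}
L(T):=R\tau-\E[K(T)-RT]=\E\int_T^\infty(\lambda-R)_+\,dt+\E\int_0^T(R-\lambda)_+\,dt.
\end{align}
We write $L^*=\inf_TL(T)$. When $\E T<\infty$,
\begin{align}
R-\mc R(T)=\frac{L(T)}{\tau+\E T}. \label{convert}
\end{align}

\subsection{Linear depletion}

In the model of~\cite{kde}, a patch holds $m$ chunks and $\lambda(t)=\rho N(t)$, where $N(t)=m-K(t)$. Equivalently, the chunks are found at independent exponential times of rate $\rho$. We choose time units so that $\rho=1$. Then $R$ is also a chunk count. We call a patch \emph{rich} if $m>R$ and \emph{poor} if $m<R$. The informed forager skips poor patches and leaves $\lfloor R\rfloor$ chunks in rich ones.

The loss is the average over $m$ of
\begin{align}
L_m=\E_mV(N(T))+\E_m\int_0^T(R-N)_+\,dt,\qquad V(n)=\sum_{R<i\le n}\Big(1-\frac Ri\Big).
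\end{align}
Comparing the sum with an integral gives, for $n>R$,
\begin{align}
\frac{(n-R)^2}{2n}\le V(n)\le\frac{(n-R+1)^2}{2R}. \label{Vb}
\end{align}
Encounters at level $N=i$ occur at rate $i$, so
\begin{align}
\E_m\int_0^T(R-N)_+\,dt\ \ge\ \E_m\sum_{N(T)<i\le m}\frac{(R-i)_+}{i}. \label{Ob}
\end{align}

\subsection{Evidence needed to leave a poor patch}

Our asymptotic lower bounds rest on a standard change of measure~\cite{lairobbins,garivier}. Let $D(u,v)=v-u+u\log(u/v)$ be the relative entropy per unit time between Poisson streams. For $d>0$, the function $D(u,u+d)$ decreases in $u$, equals $d$ at $u=0$, and is at most $d^2/(2u)$. Let $H\le\log2$ be the binary entropy.

\begin{lemma}\label{lem:kl}
Consider two patch types, with laws $\Pb$ and $\Pb'$, whose rates after $k$ encounters are constants $a_k$ and $a_k'$. Fix a strategy $T$ and an integer $j\ge1$. Let $S$ be the smaller of $T$ and the time of the $j$th encounter, and let $\mc E=\{K(T)<j\}$. Suppose $\E S<\infty$, and that $a_k\le a$ and $D(a_k,a'_k)\le I$ for every $k<j$ that the first type can reach. Then
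\begin{align}
I\,\E S\ge\Pb(\mc E)\log\frac1{\Pb'(\mc E)}-H(\Pb(\mc E)),\qquad \Pb(\mc E^c)\le\frac{a\,\E S}{j}.
\end{align}
\end{lemma}

\begin{proof}
By the likelihood formula for point processes~\cite{bremaud}, the relative entropy of the record up to $S$ is $\E\int_0^SD(a_K,a'_K)\,dt\le I\,\E S$. The record determines $\mc E$. Its relative entropy is thus at least that of the indicator of $\mc E$, which gives the first bound. The second is Markov's inequality for $K(S)$.
\end{proof}

\section{Approaching the marginal value rate under any diminishing returns}

We first show that a forager needs no model of its patches to nearly attain the MVT rate. We then show that, in the worst case, a perfect model improves the guarantee by at most a constant factor.

\subsection{An accumulator with a rising ceiling}

Let a decision variable start at $y(0)=h$ and evolve by
\begin{align}
\frac{dy}{dt}=-r\ \text{ between encounters},\qquad y\mapsto\min\{y+1,\ h+\epsilon K(t)\}\ \text{ at an encounter}. \label{acc}
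\end{align}
The forager leaves when $y=0$. The ceiling limits how much of a past windfall can be wasted in a patch that has run out. Its slow rise keeps false alarms rare in patches that stay good for a long time.

\begin{theorem}\label{thm:acc}
Assume diminishing returns, $0<\E K(\infty)<\infty$ and $\nb>4$. Let $2/\sqrt{\nb}\le\delta<1$ and $0<r\le(1-\delta)R$. With $h=5/(2\delta)$ and $\epsilon=\delta/4$, the strategy in Eq.~(\ref{acc}) has $\mc R(T)\ge r$. In particular,
\begin{align}
R\Big(1-\frac2{\sqrt{\nb}}\Big)\le R^*\le R.
\end{align}
\end{theorem}

Since $\nb\ge R\tau$, the choice $\delta=2/\sqrt{R\tau}$ is allowed whenever it is below one. The proof has four steps.

\emph{Gain secured by the ceiling.} The total amount clipped by time $t$ is $Q(t)=\max_{u\le t}[(1-\epsilon)K(u)-ru]\ge0$, and
\begin{align}
y(t)=h+K(t)-rt-Q(t)=\min_{u\le t}\big[h+K(t)-K(u)+\epsilon K(u)-r(t-u)\big]. \label{ymin}
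\end{align}
Hence $T\le(h+K(\infty))/r$ is integrable. Since $y(T)=0$,
\begin{align*}
K(T)-rT=Q(T)-h\ge(1-\epsilon)K(T\wedge\sigma)-r(T\wedge\sigma)-h.
\end{align*}
By Eq.~(\ref{nbar}), $(1-\epsilon)\nb-r\E\sigma\ge r\tau+3\delta\nb/4$. Taking expectations gives
\begin{align}
\E[K(T)-rT]\ge r\tau+\frac{3\delta\nb}4-h-B,\qquad B=\E\int_{T\wedge\sigma}^{\sigma}(\lambda-r)\,dt. \label{secure}
\end{align}
It remains to bound $B$, the gain lost to false alarms.

\emph{False alarms in a steady stream.} For $\delta\le a<1$, drive the accumulator by a Poisson stream of constant rate $\nu=r/(1-a)$. Let $\pi(a)$ be the probability that it ever reaches zero. Set $\theta=2a$, so that
\begin{align*}
\theta r-\nu(1-\e^{-\theta})\le\nu\theta(\theta/2-a)=0.
\end{align*}
Without clipping, $\e^{-\theta y}$ would therefore be a supermartingale. Let $Q_k$ be the value of $Q$ at the $k$th encounter time $t_k$, with $Q_0=0$. Clipping at that encounter raises $\e^{-\theta y}$ by at most $\theta\e^{-\theta(h+\epsilon k)}(Q_k-Q_{k-1})$. With $q=\e^{-\theta\epsilon}$, optional stopping and summation by parts give
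\begin{align*}
\pi(a)\le\e^{-\theta h}\Big[1+\theta\sum_{k\ge0}(1-q)q^k\,\E Q_k\Big].
\end{align*}
Now $(1-\epsilon)i-rt_i\le ai+(1-a)(i-\nu t_i)$, and $i-\nu t_i$ is a martingale of variance $i$. Doob's inequality yields $\E Q_k\le ak+2\sqrt k$. The geometric weights have mean $q/(1-q)\le1/(\theta\epsilon)$. By Jensen's inequality and $a\ge\delta$,
\begin{align}
\pi(a)\le\e^{-\theta h}\Big[1+\frac a\epsilon+2\sqrt{\frac\theta\epsilon}\,\Big]\le11\,\frac a\delta\,\e^{-5a/\delta}. \label{pia}
\end{align}

\emph{False alarms in an arbitrary patch.} Fix $\omega$, and let $Z=1-r/\lambda(T)$ if $T<\sigma$ and $Z=0$ otherwise. Then $Z$ is either zero or larger than $\delta$. If $Z\ge a\ge\delta$, the rate was at least $\nu=r/(1-a)$ throughout $[0,T]$. The encounters up to $T$ then include those of the steady stream of rate $\nu$ built from the same planar process. Deleting encounters can only lower the right side of Eq.~(\ref{ymin}), so the steady stream also drives $y$ to zero. Thus $\Pb(Z\ge a\,|\,\omega)\le\pi(a)$, and
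\begin{align}
\E[Z\,|\,\omega]\le\delta\pi(\delta)+\int_\delta^1\pi(a)\,da\le11\,\delta\,\e^{-5}\Big(1+\frac15+\frac1{25}\Big)<\frac\delta{10}. \label{EZ}
\end{align}

\emph{Cost of a false alarm.} For $T\le t<\sigma$ we have $\lambda-r\le Z\lambda$, so
\begin{align*}
B\le\E\big[Z\,(K(\sigma)-K(T\wedge\sigma))\big].
\end{align*}
We claim that a used patch has no more to offer than a fresh one. Continue a patch from the state $(t,k)$, and start a fresh patch of the same type, using one planar process for both. Whenever both have made $i$ new encounters after a further time $u$, their rates obey $\Lambda_\omega(t+u,k+i)\le\Lambda_\omega(u,i)$. The used patch thus never overtakes the fresh one. Its $i$th new encounter comes no sooner than that of the fresh patch, and at no higher a rate. So it delivers no more chunks at rates above $R$.

It follows that, given $\omega$ and the record up to $T<\sigma$, the mean of $K(\sigma)-K(T)$ is at most $\E[K(\sigma)\,|\,\omega]$. With Eq.~(\ref{EZ}) this gives $B\le\delta\nb/10$. Substituting into Eq.~(\ref{secure}) and using $\delta^2\nb\ge4$,
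\begin{align*}
\E[K(T)-rT]-r\tau\ge0.65\,\delta\nb-2.5/\delta>0.
\end{align*}
Hence $\mc R(T)\ge r$. \hfill$\square$

\subsection{Environments in which no strategy does much better}

\begin{theorem}\label{thm:sharp}
Let $0<c<1/\sqrt2$. For every sufficiently large $\nb$, there are a travel time and a two-type environment with diminishing returns, with this value of $\nb$, in which $R^*\le R(1-c/\sqrt{\nb})$.
\end{theorem}

\begin{proof}
Put $\delta=c/\sqrt{\nb}$, $r=1-\delta$ and $\lambda_L=1-2\delta$. For large $\nb$ we have $D(\lambda_L,1)\le2\delta^2/\lambda_L<1/\nb$. By continuity there is $\lambda_H>1$ with
\begin{align}
\nb\Big(1-\frac r{\lambda_H}\Big)\le\frac{r-\lambda_L}{I},\qquad I=D(\lambda_L,\lambda_H). \label{balance}
\end{align}
Let each patch hold $J$ chunks, delivered at a constant rate until they run out. The rate is $\lambda_H$ with probability $p=\nb/J$, and $\lambda_L$ otherwise. Take $\tau=\nb(1-1/\lambda_H)$. Then $R=1$ and $\E K(\sigma)=\nb$.

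Suppose that for arbitrarily large $J$ some strategy has rate at least $r$. Let $j=\lfloor\sqrt J\rfloor$ and $q=\Pb_H(K(T)\ge j)$, and define $S$ and $\mc E$ as in Lemma~\ref{lem:kl}. The mean of $K(T)-rT$ is at most $(1-r/\lambda_H)(j+qJ)$ in a high patch. It is at most $-(r-\lambda_L)\E_LS$ in a low patch. As $J\to\infty$,
\begin{align}
r\tau\le\nb q\Big(1-\frac r{\lambda_H}\Big)-(1-p)(r-\lambda_L)\,\E_LS+o(1). \label{contra}
\end{align}
In particular $\E_LS$ is bounded, so $\Pb_L(\mc E)\to1$ by Lemma~\ref{lem:kl}. The same lemma, with $-\log(1-q)\ge q$, gives $I\,\E_LS\ge q-o(1)$. By Eq.~(\ref{balance}), the right side of Eq.~(\ref{contra}) is then at most $o(1)$. This is impossible, since $r\tau>0$ is fixed.
\end{proof}

The worst-case price of uncertainty is thus of order $\nb^{-1/2}$. It arises when poor patches yield only slightly less than $R$, and the good ones are rare and long lasting.

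\section{Exact price of uncertainty in linearly depleting environments}\label{sec:lin}

We now fix the depletion law and let chunks become plentiful. Take $m=\lfloor Mx\rfloor$, where the richness $x\ge0$ has a fixed distribution with bounded support and positive mean. The travel time $\tau$ is fixed and $M\to\infty$. Positive constants $c$ and $C$ do not depend on $M$, and $\sim$ means that a ratio tends to one.

\emph{Limiting MVT level.} For $z>0$,
\begin{align*}
\Phi_M(z):=\frac1M\,\E\int_0^\infty(N-Mz)_+\,dt\ \longrightarrow\ \Phi(z):=\E\int_z^{\max(x,z)}\Big(1-\frac zu\Big)du.
\end{align*}
These functions are nonincreasing, so $R/M\to\gamma$, the positive root of $\Phi(\gamma)=\gamma\tau$. Set $\bar T=-\Phi'(\gamma)=\E\log_+(x/\gamma)$, where $\log_+=\max(\log,0)$.

\emph{From losses to rates.} Any strategy, informed or not, has $\E[K(T)-MzT]\le M\Phi_M(z)$. Therefore
\begin{align*}
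(R-Mz)\,\E T\le M\Phi_M(z)-R\tau+L(T).
\end{align*}
Letting $M\to\infty$, and then $z\to\gamma$ from either side, shows that $L(T)=o(M)$ implies $\E T\to\bar T$. In particular $\nb\sim R(\tau+\bar T)$. Also, $\mc R(T)\ge R/2$ implies $\tau+\E T\le2\E m/R\le C$.

A strategy $T^*$ with rate $R^*$ exists. Indeed, $\E[K(T)-R^*T]$ has supremum $R^*\tau$. Backward induction on the bounded count $K$ attains it, since each step maximizes a continuous function of one giving-up time in $[0,\infty]$.

Suppose now that $L^*\to\infty$ and $L^*=o(M)$. Applying Eq.~(\ref{convert}) to a near minimizer of $L$ gives $R-R^*\le(1+o(1))L^*/(\tau+\bar T)$. Applying it to $T^*$ gives $L(T^*)\le CL^*$, so $\E T^*\to\bar T$. Since $L(T^*)\ge L^*$, we conclude that
\begin{align}
L(T^*)\sim L^*,\qquad R-R^*\sim\frac{L^*}{\tau+\bar T},\qquad 1-\frac{R^*}R\sim\frac{L^*}{\nb}. \label{rates}
\end{align}

\emph{Comparing two patches.} Let $m<R<m'-j$ with $j\ge1$. Suppose $L_m<\infty$, and $L_{m'}\le U\le V(m'-j)$ for some $U>0$. In Lemma~\ref{lem:kl} we have $L_m\ge(R-m)\E_mS$ and $\Pb_{m'}(\mc E)\le U/V(m'-j)$. Hence
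\begin{align}
L_m\ge\frac{R-m}{I}\left[\Big(1-\frac{mL_m}{j(R-m)}\Big)\log\frac{V(m'-j)}U-\log2\right], \label{two}
\end{align}
where $I=D(u,u+m'-m)$ and $u=(m-j)_+$.

\subsection{Binary environments}

Let $x$ equal $x_L\ge0$ or $x_H>x_L$, with positive probabilities $p_L$ and $p_H$. Write $m_L$ and $m_H$ for the chunk counts and $d=m_H-m_L$. Necessarily $\gamma<x_H$.

Let $y(t)$ now be the log-likelihood ratio of the high type to the low type, as in~\cite{kde} but started at zero. It falls at rate $d$. At the $(k+1)$th encounter it jumps by $\log[(m_H-k)/(m_L-k)]$, or to $+\infty$ if $k\ge m_L$.

\begin{theorem}\label{thm:bin}
In this binary environment, assume $x_L<\gamma$. Then
\begin{align}
L^*\sim\frac{p_L(\gamma-x_L)}{D(x_L,x_H)}\log M,\qquad 1-\frac{R^*}R\sim\frac{p_L(\gamma-x_L)}{D(x_L,x_H)}\,\frac{\log\nb}{\nb}.
\end{align}
This loss is attained to leading order by leaving when $y=-\log M$ or $K=m_H-\lfloor R\rfloor$, whichever comes first.
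\end{theorem}

\emph{Loss of the stated strategy.} In a high patch $\e^{-y}$ is a nonnegative supermartingale. The threshold is thus reached with probability at most $1/M$, and $L_{m_H}\le V(m_H)/M\le C$.

In a low patch $y$ has drift $-D(N,N+d)\le-D(m_L,m_H)$ and cannot jump below the threshold. So $\E T\le\log M/D(m_L,m_H)$. Moreover, $\e^{y/2}$ decays in mean at the relative rate $(\sqrt{N+d}-\sqrt N)^2/2\ge cM$, which gives $\Pb(T>t)\le\sqrt M\e^{-cMt}$. Split the following integral at $t_0=\log M/(cM)$, using $\E K(t)\le m_Lt$ before $t_0$ and $K\le m_L$ after it:
\begin{align*}
\E\int_0^TK\,dt\le\frac{m_Lt_0^2}2+\frac{m_L\sqrt M\,\e^{-cMt_0}}{cM}=o(1).
\end{align*}
Thus $L_{m_L}=(R-m_L)\E T+o(1)$, which proves the upper bound.

\emph{Loss of any strategy.} We may assume $L(T)\le C\log M$. Fix $0<\epsilon<x_H-\gamma$. Apply Eq.~(\ref{two}) with $m=m_L$, $m'=m_H$, $j=\lfloor\epsilon M\rfloor$ and $U=C\log M/p_H$. Since $V(m_H-j)\ge cM$, the bracket is $(1-o(1))\log M$. Also $I/M\to D(x_L,x_H)$ as $M\to\infty$ and then $\epsilon\to0$. This gives the matching lower bound, from low patches alone. Equation~(\ref{rates}) completes the proof. \hfill$\square$

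\subsection{Continuum of patch types}

With a continuum of types, some patches are barely poor and take long to recognize. Put $s=\e^t-1$. A patch that is expected to have $R$ chunks left at time $t$ is expected to have delivered $A=Rs$ chunks. We let the forager leave at the first $t>0$ with
\begin{align}
K(t)\le A-\sqrt{A\log_+(R^2/A^3)}. \label{rule}
\end{align}
The square root is a confidence margin, which collapses to zero at $A=R^{2/3}$. The rule uses only $R$ and the depletion rate.

\begin{theorem}\label{thm:cont}
Let $x$ have a bounded density $f$ with bounded support, continuous and positive at $\gamma$. Then
\begin{align}
L^*\sim\frac{\gamma f(\gamma)}3(\log M)^2,\qquad 1-\frac{R^*}R\sim\frac{\gamma f(\gamma)}3\,\frac{(\log\nb)^2}{\nb}.
\end{align}
The strategy in Eq.~(\ref{rule}) attains this loss to leading order for every such $f$.
\end{theorem}

The main work is to bound the loss of Eq.~(\ref{rule}) patch by patch. Let $\xi=m/R-1$ and $w=R^{-1/3}$, and note that $Rw^2=1/w$.

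\begin{proposition}\label{prop}
Let $R\ge1$, $b\ge2$, $m\le bR$ and $0<\epsilon\le1$. The strategy in Eq.~(\ref{rule}) has
\begin{align}
L_m\le\begin{cases}
\big[2(1+\epsilon)^2\log(R|\xi|^3)+C_\epsilon\big]/|\xi|,&\xi\le-w,\\
C/w,&|\xi|\le w,\\
C/\xi,&\xi\ge w,
\end{cases}
\end{align}
where $C$ depends only on $b$, and $C_\epsilon$ only on $b$ and $\epsilon$.
\end{proposition}

\emph{A martingale for the remaining food.} Write the margin as $\beta=\sqrt{Rs\,\ell(s)}$, where $\ell(s)=3\log_+(w/s)$. Before departure, $Rs-K<\beta$. Encounters only lower the left side, so equality holds at departure. Departure occurs at some $s_T=\e^T-1\le b$, because $\beta=0$ and $Rs\ge m$ at $s=b$.

The process $Y=(1+s)N-m$ is a martingale. It is a sum of $m$ independent terms, each equal to $s$ with probability $1/(1+s)$ and to $-1$ otherwise. Hence $\E Y^2=ms$, and $\E Y^4\le C(Rs)^2$ for $1/R\le s\le b$. We use the identities
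\begin{align}
s(R-N)=(Rs-K)-Y,\qquad(1+s)(R-N)=R(s-\xi)-Y. \label{ids}
\end{align}

\emph{Staying too long.} Since $dt\le ds$, the loss from staying too long is at most $\int_0^bG(s)\,ds$, where $G(s)=\E[(R-N)_+;T>t]$. On $\{T>t\}$, Eq.~(\ref{ids}) gives
\begin{align*}
s(R-N)<\beta-Y,\qquad -Y>Rs(s-\xi)-(1+s)\beta.
\end{align*}
Suppose that
\begin{align}
s>\xi,\qquad s\ge1/R,\qquad(1+s)\beta\le Rs(s-\xi)/(1+\epsilon). \label{cond}
\end{align}
Then on $\{T>t\}$ we have $-Y>a:=\epsilon Rs(s-\xi)/(1+\epsilon)$. Also $\beta\le a/\epsilon$, so $R-N\le(1+1/\epsilon)|Y|/s$. Bounding $\E[|Y|;|Y|>a]$ by the second or the fourth moment yields
\begin{align}
G(s)\le C_\epsilon\min\Big\{\sqrt{\frac Rs},\ \frac1{Rs^2(s-\xi)^3}\Big\}. \label{G}
\end{align}

\emph{Poor patches.} Let $\eta=-\xi\in[w,1]$. There is no loss from leaving too soon. Set
\begin{align*}
g=\log(R\eta^3)\ge0,\qquad s_0=\frac{(1+\epsilon)^2(2g+1)}{R\eta^2}.
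\end{align*}
For $s\ge s_0$ we have $\ell(s)\le2g$, so $\beta\le R\eta s/(1+\epsilon)$. Since $(1+s)\eta\le s+\eta$, Eq.~(\ref{cond}) holds. This range contributes at most $C_\epsilon/(R\eta^3s_0)\le C_\epsilon/\eta$.

For $s\le s_0$ we have $G(s)\le R\eta+\E K\le R\eta+Rs$. This range contributes at most
\begin{align*}
R\eta s_0+\frac{Rs_0^2}2=\frac{(1+\epsilon)^2(2g+1)}\eta+\frac{(1+\epsilon)^4(2g+1)^2\e^{-g}}{2\eta}\le\frac{2(1+\epsilon)^2g+C}{\eta}.
\end{align*}

\emph{Marginal patches.} Let $|\xi|\le w$. By Eq.~(\ref{Vb}), leaving too soon costs at most $V(m)\le2Rw^2=2/w$. For $s\le2w$ we have $G(s)\le Rw+ms\le CRw$, which contributes at most $C/w$. For $s\ge2w$ we have $\beta=0$ and $s-\xi\ge s/2$. Equation~(\ref{G}) with $\epsilon=1$ then contributes at most $C/(Rw^4)=C/w$.

\emph{Rich patches, late departures.} Let $w\le\xi\le b$ and $Y^*=\sup_{s\le\xi}|Y|$. Doob's inequality gives $\E(Y^*)^2\le4m\xi$. For $s\le\xi$, Eq.~(\ref{ids}) gives $(R-N)_+\le(Y^*-R(\xi-s))_+$, so
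\begin{align*}
\int_0^\xi G\,ds\le\frac{\E(Y^*)^2}{2R}\le C.
\end{align*}
For $s>\xi$ we have $\beta=0$. We replace $s$ by $\xi$ in the factors $\sqrt{R/s}$ and $s^{-2}$ of Eq.~(\ref{G}), and integrate:
\begin{align*}
\int_\xi^bG\,ds\le C\int_0^\infty\min\Big\{\sqrt{\frac R\xi},\frac1{R\xi^2u^3}\Big\}du=\frac{3C}{2\xi}.
\end{align*}

We turn to the loss from leaving too soon. At departure, $N-R=R(\xi-s_T)+\beta$, which is negative if $s_T>\xi$. If $\xi/2\le s_T\le\xi$, then $N-R\le2Y^*/\xi$ by Eq.~(\ref{ids}). By Eq.~(\ref{Vb}),
\begin{align*}
\E[V(N(T));s_T\ge\xi/2]\le\frac{\E(2Y^*/\xi+1)^2}{2R}\le\frac C\xi.
\end{align*}

\emph{Rich patches, early departures.} Since $V(m)\le2R\xi^2$, it remains to prove
\begin{align}
\Pb(s_T<\xi/2)\le\frac C{R\xi^3}. \label{early}
\end{align}
For $0<\theta\le1$, the process $W_\theta=\exp[-\theta K+(1-\e^{-\theta})\int_0^tN\,du]$ is a martingale of mean one. Suppose $s=s_T<\xi/2$. Using $\log(1+s)\ge s/(1+s/2)$,
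\begin{align*}
\int_0^TN\,du\ge N(T)\,T\ge Rs\,\frac{1+\xi-s}{1+s/2}\ge Rs\Big(1+\frac\xi{4+b}\Big).
\end{align*}
Also $K(T)=Rs-\beta$ and $1-\e^{-\theta}\ge\theta-\theta^2/2\ge\theta/2$. With $\kappa=1/(8+2b)$, this gives
\begin{align}
\log W_\theta(T)\ge\theta\beta-\tfrac12Rs\theta^2+\kappa\theta Rs\xi. \label{W}
\end{align}
We apply Markov's inequality to $W_\theta(T)$, with a different $\theta$ on each range of $s_T$. Define $\ell_i=i^{2/3}$ and $s_i=w\e^{-\ell_i/3}$ for $i\ge1$.

For $s_1\le s_T<\xi/2$, take $\theta=\kappa\xi$. Then Eq.~(\ref{W}) is at least $\kappa^2\xi^2Rs_1/2\ge c(\xi/w)^2$. This range has probability at most $\e^{-c(\xi/w)^2}\le C(w/\xi)^3=C/(R\xi^3)$.

Next consider the event that $s_T<\xi/2$ and $s_{i+1}\le s_T\le s_i$, on which $\ell(s_T)\ge\ell_i$. Departure requires $Rs\ge\beta$, since $K\ge0$. So the event is empty unless $\theta_i:=\sqrt{\ell_i/(Rs_i)}\le1$. Put $z=\sqrt{s_T/s_i}$ and $v_i=\xi\sqrt{Rs_i\ell_i}$. From $\ell_{i+1}-\ell_i\le\frac23\ell_i^{-1/2}$ we get $1-z\le\frac19\ell_i^{-1/2}$. With $\theta=\theta_i$, Eq.~(\ref{W}) is at least
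\begin{align*}
\tfrac12\ell_i-\tfrac12\ell_i(1-z)^2+\kappa z^2v_i\ \ge\ \tfrac12\ell_i-1+\tfrac12\kappa v_i.
\end{align*}
The definitions give $\e^{-\ell_i/2}=v_i^3/(iR\xi^3)$. The total probability of these events is therefore at most
\begin{align*}
\frac\e{R\xi^3}\sum_{i\ge1}\frac{v_i^3\e^{-\kappa v_i/2}}i\le\frac C{R\xi^3}\sum_{i\ge1}\frac{\min(v_i,1/v_i)}i.
\end{align*}
Group the indices by $k=\lfloor\ell_i\rfloor$. Within each group, $\sum1/i\le C$, and $v_i$ is within a constant factor of $u_k=\xi\sqrt{Rwk}\,\e^{-k/6}$. Since $u_{k+1}/u_k<0.95$ for $k\ge4$, we have $\sum_k\min(u_k,1/u_k)\le C$. This proves Eq.~(\ref{early}) and Proposition~\ref{prop}. \hfill$\square$

\emph{Proof of Theorem~\ref{thm:cont}, upper bound.} Each value of $m$ has probability at most $C/R$. For $|\xi|\le\eta_0$, this probability is $(\gamma f(\gamma)+\zeta)/R$, where $\zeta\to0$ uniformly as $M\to\infty$ and then $\eta_0\to0$. Average Proposition~\ref{prop} over $m$. Rich patches, marginal patches, patches with $\xi<-\eta_0$ and the term $C_\epsilon/|\xi|$ together contribute $O(\log R)$. What remains is a Riemann sum for at most
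\begin{align*}
2(1+\epsilon)^2\big(\gamma f(\gamma)+\sup|\zeta|\big)\int_w^{1}\frac{\log(R\eta^3)}\eta\,d\eta.
\end{align*}
The error of the sum is $O(1/(Rw))$, and the integral equals $(\log R)^2/6$. Letting $\epsilon,\eta_0\to0$ gives the upper bound.

\emph{Proof of Theorem~\ref{thm:cont}, lower bound.} Take any strategy with $L(T)\le C(\log R)^2$, and fix a small $\epsilon>0$. Consider an integer $m=R(1-\eta)$ with $R^{(\epsilon-1)/3}\le\eta\le\epsilon$, so that $R\eta^3\ge R^\epsilon$.

The integers between $R(1+2\epsilon\eta)$ and $R(1+3\epsilon\eta)$ have total probability at least $c\epsilon\eta$. One of them, $m'$, therefore has $L_{m'}\le U:=C_\epsilon(\log R)^2/\eta$. Take $j=\lfloor\epsilon\eta R\rfloor$. By Eq.~(\ref{Vb}), $V(m'-j)\ge c_\epsilon R\eta^2$. Uniformly in $m$,
\begin{align*}
\log\frac{V(m'-j)}U\ge(1-o(1))\log(R\eta^3),\qquad I\le\frac{(1+3\epsilon)^2}{2(1-2\epsilon)}R\eta^2.
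\end{align*}
If $L_m\le2\log(R\eta^3)/\eta$, then $mL_m/(j(R-m))\le C_\epsilon R^{-\epsilon}\log R=o(1)$, and we apply Eq.~(\ref{two}). Whether or not this condition holds, we obtain
\begin{align*}
L_m\ge\Big(\frac{2(1-2\epsilon)}{(1+3\epsilon)^2}-o(1)\Big)\frac{\log(R\eta^3)}\eta.
\end{align*}
Sum over $m$, using
\begin{align*}
\int_{R^{(\epsilon-1)/3}}^\epsilon\frac{\log(R\eta^3)}\eta\,d\eta\sim\frac{1-\epsilon^2}6(\log R)^2,
\end{align*}
and let $\epsilon\to0$. This gives the matching lower bound, again from poor patches alone. Equation~(\ref{rates}) completes the proof. \hfill$\square$

The logarithms come from patches that should be skipped. If instead $x\ge\gamma+a$ almost surely for some $a>0$, Proposition~\ref{prop} gives $L^*=O(1)$, and the price of uncertainty is $O(1/\nb)$.

\section{Departures from the marginal value rule}

We remain in the many-chunk limit of Section~\ref{sec:lin}, and turn from the size of the loss to the behavior behind it.

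\subsection{Thresholding the estimated yield}

The direct Bayesian version of the MVT leaves when the posterior mean $\E[N(t)\,|\,\mc F_t]$ first falls to or below a threshold $\lambda_\theta$. This is the strategy of~\cite{kde}. A high threshold abandons rich patches after short unlucky spells. A low threshold depletes them too far. When poor patches are present, no threshold avoids both errors.

\begin{theorem}\label{thm:mean}
Under linear depletion with $m=\lfloor Mx\rfloor$, let $x$ have bounded support and $\Pb(x<\gamma)>0$. There is $c>0$ such that, for all large $M$, every threshold $\lambda_\theta$ on the posterior mean gives $\mc R(T)\le(1-c)R$.
\end{theorem}

\begin{proof}
We may assume $\mc R(T)\ge R/2$, so that $\tau+\E T\le C$. By Eq.~(\ref{convert}), it suffices to show $L(T)\ge cM$. Let $x_{\min}$ and $x_{\max}$ be the ends of the support, and choose $x_{\min}<\gamma_1<\gamma_2<\gamma$.

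Suppose first that $\lambda_\theta\ge\gamma_1M$. If nothing is found by time $u/M$, the posterior mean divided by $M$ converges to $\E[x\e^{-ux}]/\E[\e^{-ux}]$. This tends to $x_{\min}$ as $u\to\infty$, so we can fix $u$ that makes it less than $\gamma_1$. In every patch, the forager then leaves empty-handed with probability at least $\e^{-ux_{\max}}$. Hence $L(T)\ge\e^{-ux_{\max}}\E V(m)=\e^{-ux_{\max}}R\tau$.

Suppose next that $\lambda_\theta<\gamma_1M$, so that $\E[N(T)\,|\,\mc F_T]\le\gamma_1M$. Choose $a>0$ with $\gamma_2+2a<\gamma$ and $\Pb(x>\gamma+3a)>0$. Let $\mc B=\{K(T)\ge aM\}\in\mc F_T$. By Markov's inequality,
\begin{align*}
\Pb\big(\mc B,\ N(T)\le\gamma_2M\big)\ge(1-\gamma_1/\gamma_2)\Pb(\mc B).
\end{align*}
On this event the last $\lceil aM\rceil$ chunks were taken at levels at most $(\gamma_2+a)M+1$. Equation~(\ref{Ob}) gives $L(T)\ge cM\,\Pb(\mc B)$.

On $\mc B^c\cap\{x>\gamma+3a\}$ we have $N(T)\ge R+aM$. Equation~(\ref{Vb}) gives $L(T)\ge cM\,\Pb(\mc B^c,\,x>\gamma+3a)$. The two probabilities sum to at least $\Pb(x>\gamma+3a)$, which completes the proof.
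\end{proof}

Convergence to the MVT rate, as simulated in~\cite{kde}, can therefore occur for this strategy only if no fixed share of patches lies below the limiting MVT level. In binary environments the remedy is to use the same belief $y$ differently, as in Theorem~\ref{thm:bin}.

\subsection{Overharvesting of rich patches}

The lower bounds above show that an optimal forager spends time in poor patches, which the informed forager skips. That time lowers the rate available elsewhere, and so makes it worthwhile to deplete rich patches further. Early mistaken departures act in the opposite direction. We show that the first effect dominates.

\begin{theorem}\label{thm:over}
Assume the hypotheses of Theorem~\ref{thm:bin} or of Theorem~\ref{thm:cont}. Let $T^*$ attain $R^*$, and put $\Delta=R-R^*$. Let $\psi\ge0$ be Lipschitz, vanish on $[0,\gamma+2a]$ for some $a>0$, and have $\E\psi(x)>0$. Then
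\begin{align}
\frac{\E[\psi(x)\,N(T^*)]}{\E\psi(x)}\le R-(1-o(1))\Delta.
\end{align}
Here $\Delta\sim L^*/(\tau+\bar T)$ is of order $\log M$ in the binary case and $(\log M)^2$ in the continuum case.
\end{theorem}

The weight $\psi$ selects any class of rich patches away from the MVT level. The informed forager leaves $\lfloor R\rfloor$ chunks in each of them.

\begin{proof}
Write $T=T^*$ and $N=N(T)$. First,
\begin{align}
\E[N\,|\,\mc F_T]\le R^*. \label{mcn}
\end{align}
Otherwise, stay a further time $u$ on the event where this fails. The change in $\E[K(T)-R^*T]$ is the mean of $N(1-\e^{-u})-R^*u$ on that event. It is positive for small $u$, contradicting optimality.

Let $L_+$ be the part of $L(T)$ from patches with $m\ge R$. Poor patches alone account for $(1-o(1))L^*$, and $L(T)\sim L^*$ by Eq.~(\ref{rates}). Thus $L_+=o(\Delta)$. For $m\ge R$, Eqs.~(\ref{Vb}) and~(\ref{Ob}) give $L_m\ge\E_m(|N-R|-1)_+^2/(CM)$. Since $\Delta^2=o(M)$,
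\begin{align}
\E[(N-R^*)^2;\,m\ge R]\le CM(1+L_+). \label{second}
\end{align}

We now replace the hidden weight by an observed one. Fix $t_0>0$ with $(\gamma+a)\e^{-t_0}>\gamma+a/2$. Define
\begin{align*}
\hat x=\frac{K(t_0)}{M(1-\e^{-t_0})},\qquad\hat\psi=\psi(\hat x)\,\mathbf 1\{T>t_0\}.
\end{align*}
The weight $\hat\psi$ is bounded, nonnegative and $\mc F_T$-measurable. By Eq.~(\ref{mcn}),
\begin{align}
\E[\psi(x)(N-R^*)]\le\E\big[|\psi(x)-\hat\psi|\,|N-R^*|\big]. \label{swap}
\end{align}
Given $x$, the count $K(t_0)$ is binomial. On $\{x\le\gamma+a\}$, both weights vanish except with probability at most $\e^{-cM}$. This set contributes $o(1)$ to Eq.~(\ref{swap}).

On $\{x>\gamma+a\}$, we have $N(t_0)>R+aM/4$ except with probability at most $\e^{-cM}$. Leaving with that many chunks remaining costs at least $cM$. So $\Pb(T\le t_0,\,x>\gamma+a)\le\e^{-cM}+CL_+/M$. Together with $\E(x-\hat x)^2\le C/M$, this gives
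\begin{align*}
\E[(\psi(x)-\hat\psi)^2;\,x>\gamma+a]\le C(1+L_+)/M.
\end{align*}
By the Cauchy--Schwarz inequality and Eq.~(\ref{second}), the right side of Eq.~(\ref{swap}) is at most $C(1+L_+)=o(\Delta)$. Since $R^*=R-\Delta$, the result follows.
\end{proof}

\section{Discussion}

\subsection{Summary}

Table~\ref{tab} collects the results. Under diminishing returns, one number, the informed forager's harvest per visit, bounds how far uncertainty can push intake below the MVT rate. The bound holds however rare the good patches are and however they deplete. Under linear depletion the price is much smaller, and to leading order it is paid in recognizing poor patches. In the environments of Theorems~\ref{thm:bin} and~\ref{thm:cont}, efficient strategies demand strong evidence before an early departure, which a fixed threshold on the estimated yield cannot do.

\begin{table}[h]
\begin{tabular}{p{5.2cm}p{4.7cm}p{6.3cm}}
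\hline
\emph{Environment} & \emph{Strategy} & \emph{Price of uncertainty $1-R^*/R$}\\
\hline
Any diminishing returns, $\nb>4$ & Rising ceiling, Eq.~(\ref{acc}) & At most $2/\sqrt{\nb}$; worst case at least $(1-o(1))/\sqrt{2\nb}$\\
Linear, continuum of types & Collapsing bound, Eq.~(\ref{rule}) & $\sim\gamma f(\gamma)(\log\nb)^2/(3\nb)$\\
Linear, one rich and one poor type & Likelihood ratio, then count & $\sim p_L(\gamma-x_L)\log\nb/(D(x_L,x_H)\,\nb)$\\
Linear, all types uniformly rich & Collapsing bound, Eq.~(\ref{rule}) & $O(1/\nb)$\\
\hline
\end{tabular}
\caption{\textbf{Price of uncertainty by environment.} The last three rows refer to the many-chunk limit, under the assumptions of Section~\ref{sec:lin}.}
\label{tab}
\end{table}

\subsection{Relation to other work}

\noindent\textbf{Bayesian foragers wait for good news.} It is known that thresholding the current estimate can be suboptimal, because staying also brings information~\cite{mcnamara,olssonholmgren,green06}. The inequality in Eq.~(\ref{mcn}) goes back to McNamara~\cite{mcnamara}. Olsson and Brown~\cite{olssonbrown} compared Bayesian and informed foragers in particular environments. We know of no earlier bound that holds across all depletion laws, or of earlier exact asymptotics for the gap. Theorem~\ref{thm:mean} adds that the penalty for ignoring information survives the many-chunk limit.

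\noindent\textbf{Accumulators and change detection.} With $\epsilon=1$ the ceiling in Eq.~(\ref{acc}) never binds. The rule is then an incremental accumulator of the kind used in~\cite{waage,davidson,kde}. With $\epsilon=0$ it is Page's cumulative sum test~\cite{page}. The slowly rising ceiling lies between these, and is what allows a guarantee with no bound on patch size. The strategy in Theorem~\ref{thm:bin} combines Wald's sequential test~\cite{wald} with a count rule.

\noindent\textbf{Stopping a search for hidden items.} Linear depletion with a cost per unit time is the capture problem of Starr~\cite{starr}, which also arises in software testing~\cite{dalal}. Without its margin, Eq.~(\ref{rule}) is a plug-in rule of the kind studied in~\cite{starr,vardi}. The collapsing margin and the squared logarithm are modeled on Lai's work on bandits and composite tests~\cite{lai87,lai88}. There the horizon or sampling cost is given. Here depletion sets the value of a barely rich patch, which produces the argument $R^2/A^3$ and the factor $1/3$.

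\noindent\textbf{Rotting bandits.} Kim, Vojnovi\'c and Yun~\cite{kim22,kim24} study infinitely many arms whose means decay with use. Up to logarithms, they obtain square-root regret under abrupt decay for some distributions of arms, and a cube-root scale under slow decay that corresponds to our $w$. They assume a power-law distribution of initial means with a known maximum, compare against that maximum, and have no travel cost. Theorem~\ref{thm:acc} allows any distribution, compares against the MVT forager, and has no logarithmic factor.

\noindent\textbf{Overharvesting.} Animals often stay longer than the MVT predicts~\cite{nonacs}. One normative explanation is that they are learning the structure of the environment~\cite{harhen}. In Theorem~\ref{thm:over} the structure is known, and overharvesting still extends to rich patches. Its sign is opposite to the understaying reported in~\cite{kde}, which concerned a threshold strategy in patches with few chunks.

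\subsection{Experimental applications}

Adding empty patches to a depleting task with many chunks would separate the strategies considered here. A subject that thresholds its estimated yield then loses a fixed share of intake, whereas the strategies of Theorems~\ref{thm:acc}, \ref{thm:bin} and~\ref{thm:cont} do not.

The ceiling can be probed by stopping food delivery without warning. Equation~(\ref{acc}) predicts a giving-up time of at most $(h+\epsilon K)/r$, however lucky the preceding run was. Without a ceiling, the giving-up time would reflect the whole accumulated surplus.

\subsection{Model extensions}

We have not determined the best constant in Theorem~\ref{thm:acc}, which lies between $1/\sqrt2$ and $2$. That theorem says nothing when $\nb\le4$, and the results for linear depletion do not estimate the price when patches hold only a few chunks.

Like the MVT itself, our strategies take $R$ as given. Theorem~\ref{thm:acc} shows that any target rate up to $(1-\delta)R$ is met, which suggests raising $r$ gradually with experience, but we have not analyzed that process. Returns to replenishing patches, and rates that rise within a visit, fall outside the model and would need a different benchmark.

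\end{document}
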